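\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pp}[1]{\lVert #1\rVert_+}
\newcommand{\psb}{\texttt{PSB}}
\newcommand{\fb}{\texttt{FB}}

\title{Two Voters Are the Worst Case:\\ Proportional Aggregation of Rankings and Other Binary Judgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking is a consistent set of answers to binary issues, one for each pair of candidates. Lederer showed that weighted rankings can be aggregated so that every group of voters is represented on a proportional share of these issues. We determine exactly which consistency constraints allow this, under the stronger requirement that unanimous answers are kept and only contested issues count.

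Let $X$ be any set of feasible answer vectors, and suppose that all ballots lie in $X$. Let $\gamma$ be the largest Hamming distance between two members of $X$ with no third member between them. If $K$ issues are contested, then some outcome in $X$ contradicts all members of a group of weight $\alpha$ on at most $(1-\alpha)(K+\gamma)$ issues, for all groups at once. In every domain, two voters already rule out any constant smaller than $\gamma$. As a consequence, proportional outcomes always exist if and only if $X$ is well-graded, that is, $\gamma=1$. In that case, a lottery over two adjacent outcomes attains the bound $(1-\alpha)K$ in expectation. These outcomes can be computed in polynomial time, given a procedure for stepping from one feasible outcome towards another. For rankings, we obtain a polynomial-time rule that meets the Droop quota on the contested pairs and also approximates the core up to a constant factor and an additive constant.
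\end{abstract}

\section{Introduction}

Two members of a hiring committee rank $m$ applicants. They agree on everything except for one applicant, whom one of them ranks first and the other last. If their opinions count equally, this applicant belongs in the middle of the joint ranking, where each member wins half of the disputed comparisons.

Finding such compromises for any number of weighted rankings is the goal of \emph{proportional rank aggregation}. Lederer, Peters, and W\k{a}s~\cite{LPW} proposed the Squared Kemeny rule for this purpose. It handles two rankings perfectly, but Lederer~\cite{Led} showed that it can leave a ranking without any representation in larger profiles. He then designed the Proportional Sequential Borda rule and the Flow-adjusting Borda rule. Under the latter, every group of weight $\alpha$ is represented on at least $\lfloor\alpha\binom m2\rfloor$ pairs of candidates. This count, however, includes the pairs on which all voters agree. In our example these pairs exhaust the entitlements, and we will see that both rules put the disputed applicant in one of the last four places.

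There is also a more basic question: which property of rankings makes proportionality possible? A ranking answers one yes/no question for each pair, subject to transitivity. Many other collective decisions have the same form with a different constraint.
\begin{itemize}
\item A panel may have to output a partial order or a semiorder, or a schedule that obeys precedence constraints.
\item A council may accept or reject projects subject to budget limits and conflicts between projects.
\item Several experts may have to agree on one linear classifier, or on one clustering, of a data set.
\end{itemize}
For issue-by-issue aggregation, the possibility domains are described by well-known characterization theorems~\cite{DH,NP}. For proportional aggregation, some constraints are known to cause impossibilities~\cite{CGN}, but we are not aware of any such characterization.

\paragraph{Our Contribution.}
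We determine the optimal proportionality quota of every binary domain. Throughout, the ballots are feasible outcomes, and the issues may carry positive costs that are the same for all voters. Let $K$ be the total cost of the issues on which the voters are not unanimous. A group is \emph{overruled} on an issue if the outcome contradicts all of its members. The \emph{gap} $\gamma$ of a domain is the largest distance between two feasible outcomes that have no third one between them. Our results are as follows.
\begin{itemize}
\item In every domain, every profile has an outcome that overrules each group of weight $\alpha$ on issues of total cost at most $(1-\alpha)(K+\gamma)$. In no domain can $\gamma$ be replaced by a smaller constant, even for two voters (Theorem~\ref{thm:main}). Our \emph{Merging rule} finds this outcome in polynomial time, given an oracle for stepping from one feasible outcome towards another.
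\item With unit costs, proportionality on the contested issues is therefore always achievable if and only if the domain is \emph{well-graded}: one can pass between any two outcomes by changing the issues on which they differ one at a time (Corollary~\ref{cor:char}). Even the Droop quota can then be met. This covers all examples above except clusterings, for which the answer is negative. The analogous statement fails for issues with three answers (Remark~\ref{rem:ternary}).
\item In well-graded domains, a lottery over two outcomes that differ in one issue attains the bound $(1-\alpha)K$ in expectation (Theorem~\ref{thm:lottery}). For rankings, rounding this lottery gives a rule that satisfies Lederer's axioms on all profiles and selects a Squared Kemeny ranking on all profiles with two rankings.
\item In every domain, there is an outcome under which each group has a member who alone receives a third of the group's quota (Theorem~\ref{thm:core}). This outcome approximates the core within a factor of $3$ and an additive $\gamma$, but it may differ from the one above. For rankings, a single polynomial-time rule meets the Droop quota and approximates the core within a factor of $20$ and an additive $20$ (Theorem~\ref{thm:both}).
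\end{itemize}

\paragraph{Related Work.}
Our axioms strengthen those of Lederer~\cite{Led}, whose interpretation of proportionality through budgets we also use. Aziz, Lederer, and Sharara~\cite{ALS} extend his results to utilities that depend on output positions, which our costs do not model. Aziz et al.~\cite{ALP} study rankings with proportional prefixes, and Baharav et al.~\cite{BBFW} study linear scoring rules that are proportional in the long run. Lederer asks about core-stable rankings. His average utility bound already implies an approximation with factor $4$ when all pairs are counted. The factor in Theorem~\ref{thm:both} is worse, but it applies to the contested pairs alone.

Proportionality for unconstrained binary issues is studied by Skowron and G\'orecki~\cite{SG}. Masa\v{r}\'ik, Pierczy\'nski, and Skowron~\cite{MPS} allow arbitrary constraints and approval ballots, and adapt the entitlements to the constraints. Chingoma, Grandi, and Novaro~\cite{CGN} give impossibilities and approximate guarantees for constrained issues. Our lower bound is their two-outcome example, and our theorem shows that it is the only obstruction when ballots are feasible. Our notion of approximate core is that of Fain, Munagala, and Shah~\cite{FMS}.

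The closest mathematical precedent is due to Cho, Lee, and Meunier~\cite{CLM}. Using topological methods, they show that if $n$ topes of a uniform oriented matroid on $n$ elements agree on some element, then some tope agrees with each of them on a distinct element. They also give further sufficient conditions. By Hall's theorem, this conclusion is proportionality for $n$ equal voters and $n$ issues in a particular well-graded domain.

Our proof combines two classical ideas. One is to contract tight sets, as in the Halmos--Vaughan proof of Hall's theorem~\cite{HV}. The other is to merge touching balls while adding their radii, as in covering arguments in the tradition of Goodman and Goodman~\cite{GG}. Section~\ref{sec:core} also uses a Vitali-type greedy selection, similar to those in proportional clustering~\cite{CFLM}, and an estimate for the Borda rule in the spirit of Coppersmith, Fleischer, and Rudra~\cite{CFR}.

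\section{Preliminaries}

Let $I$ be a finite set of \emph{issues} with costs $c(e)>0$. We speak of \emph{unit costs} if $c\equiv1$. Costs, weights, and budgets of sets are defined by summation. A \emph{domain} is a set $X\subseteq\{0,1\}^I$ of at least two \emph{outcomes}. The distance between $x,y\in[0,1]^I$ is
\[
\rho(x,y)=\sum_{e\in I}c(e)\,|x_e-y_e|.
\]
An outcome $z$ lies \emph{between} outcomes $x$ and $y$ if $z_e=x_e$ whenever $x_e=y_e$. Two distinct outcomes are \emph{neighbors} if no third outcome lies between them. The \emph{gap} $\gamma(X)$ is the largest distance between two neighbors. The domain is \emph{well-graded} if all neighbors differ in exactly one issue. Under unit costs, this means that $\gamma(X)=1$.

For distinct $x,y\in X$, consider the outcomes other than $x$ that lie between $x$ and $y$. A closest one to $x$ is a neighbor of $x$. A \emph{step oracle} returns a neighbor of $x$ between $x$ and $y$. Repeated steps give a \emph{chain} from $x$ to $y$, that is, a sequence of successive neighbors along which each issue changes at most once. In a well-graded domain, a step oracle needs at most $|I|$ membership tests.

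\begin{example}[Domains]\label{ex:domains}
We assume unit costs. In the \emph{ranking domain}, the issues are the pairs of $m$ candidates and the outcomes are the linear orders, so $\rho$ is the swap distance. It is well-graded, because two distinct rankings disagree on a pair that is adjacent in the first one. Partial orders, interval orders, and semiorders, viewed as sets of ordered pairs, are well-graded~\cite{DF}. So are the sign vectors of the regions of an arrangement of distinct hyperplanes and the topes of a simple oriented matroid~\cite{BCK}. Every downward closed family of sets is well-graded, since we can first remove elements and then add elements. Fixing the answers to some issues, as precedence constraints do, preserves well-gradedness.

The bases of a matroid have gap $2$ by basis exchange. The equivalence relations on $m$ items, with one issue per pair, have gap at least $\lfloor m^2/4\rfloor$, because the partition with one class is a neighbor of every partition with two classes.
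\end{example}

A \emph{profile} consists of a finite set $N$ of voters, with ballots $v_i\in X$ and weights $\alpha_i>0$ that sum to $1$. An issue is \emph{contested} if two ballots differ on it, and $K$ is the total cost of the contested issues. An outcome \emph{respects unanimity} if it agrees with the ballots on all other issues. A \emph{group} is a non-empty set of voters.

\subsection{Proportionality Axioms}

For a group $T$ and an outcome $x$, let $o_T(x)$ be the cost of the issues on which $x$ differs from every ballot in $T$. Let $u_T(x)$ be the cost of the \emph{contested} issues on which $x$ agrees with some ballot in $T$, and write $u_i=u_{\{i\}}$. If $x$ respects unanimity, then
\begin{equation}\label{eq:basic}
u_T(x)=K-o_T(x),\qquad u_i(x)=K-\rho(v_i,x),\qquad \rho(v_i,v_j)\le u_i(x)+u_j(x).
\end{equation}
The inequality holds because $x$ agrees with $v_i$ or $v_j$ wherever these two differ.

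\begin{definition}[Contested Proportional Justified Representation]
Under unit costs, an outcome $x$ satisfies \emph{cPJR} if it respects unanimity and $u_T(x)\ge\lfloor\alpha(T)K\rfloor$ for all groups $T$. It satisfies \emph{Droop-cPJR} if it respects unanimity and $u_T(x)\ge\ell$ for all groups $T$ and integers $\ell$ with $\alpha(T)>\ell/(K+1)$.
\end{definition}

To cover all domains and costs, we use a scale of quotas.

\begin{definition}[$g$-Proportionality]
For $g\ge0$, an outcome $x$ is \emph{$g$-proportional} if
\[
o_T(x)\le(1-\alpha(T))(K+g)\qquad\text{for all groups }T.
\]
\end{definition}

The condition for $T=N$ says that $x$ respects unanimity. By~\eqref{eq:basic}, the other conditions then say that $u_T(x)$ is at least the \emph{quota}
\[
q_g(T)=\alpha(T)(K+g)-g.
\]
Thus, a group falls short of its share $\alpha(T)K$ by at most $g$. Under unit costs, $u_T(x)$ is an integer, so $1$-proportionality is exactly Droop-cPJR.

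In the ranking domain, Lederer~\cite{Led} calls an outcome \emph{pair-priceable} if voters with budgets $\alpha_i\binom m2$ can spend more than $\binom m2-1$ in total. Here, each pair receives at most $1$, and only from voters who agree with the outcome on it. He shows that this implies \emph{sPJR}: every group $T$ is represented on at least $\lfloor\alpha(T)\binom m2\rfloor$ pairs, contested or not.

\begin{proposition}\label{prop:implications}
Droop-cPJR implies cPJR. In the ranking domain, cPJR implies pair-priceability and hence sPJR.
\end{proposition}
\begin{proof}
The first claim holds because $q_1(T)>\alpha(T)K-1$. For the second, connect a source to each voter $i$ with capacity $\alpha_iK$, and each contested pair to a sink with capacity $1$. Connect each voter, with infinite capacity, to the contested pairs on which she agrees with the outcome $x$. A cut with no voter on the source side has capacity at least $K$. A cut with the group $T$ on the source side has capacity at least $(1-\alpha(T))K+u_T(x)>K-1$. Hence, the voters can spend more than $K-1$ on the contested pairs. In addition, let voter $i$ pay $\alpha_i$ for each uncontested pair.
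\end{proof}

\section{The Sequential Borda Rules and cPJR}

We first verify that cPJR is not met by Lederer's rules. His Proportional Sequential Borda rule (\psb) starts with budgets $b_i=\alpha_i\binom m2$. When $k+1$ candidates remain, it ranks next a candidate with the highest budget-weighted Borda score $U$ among them. A voter who gives this candidate $s_i$ points pays $\min(b_i,kb_is_i/U)$. The Flow-adjusting Borda rule (\fb) selects candidates in the same way. Its payments form a maximum flow to the $k$ newly decided pairs, in a network like the one above, that minimizes the largest ratio of a voter's payment to $b_is_i$.

\begin{proposition}
Let $m\ge5$, and consider two voters of equal weight with the rankings
\[
v_1=a_1,\dots,a_{m-1},a^*\qquad\text{and}\qquad v_2=a^*,a_1,\dots,a_{m-1}.
\]
Then cPJR requires $u_2\ge\lfloor(m-1)/2\rfloor$, whereas \psb{} and \fb{} give $u_2\le3$.
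\end{proposition}
\begin{proof}
The contested pairs are the $m-1$ pairs that contain $a^*$. We show by induction that each round with $k\ge4$ starts with $a^*$ unranked, $b_1+b_2=k(k+1)/2$, and $0<b_2<\frac{10}3b_1$, and that it does not select $a^*$.

In such a round, the best remaining $a_j$ has score $U=kb_1+(k-1)b_2$. This exceeds the score $kb_2$ of $a^*$, so $a_j$ is selected. Put $\lambda=k/U\le2/(k^2-1)$. Since $\lambda k<1$, \psb{} charges $\lambda kb_1$ and $\lambda(k-1)b_2$, which sum to $k$. The second payment is at most $k-1$, so these payments form a maximum flow. They equalize the two ratios, so \fb{} charges the same amounts. The ratio $b_2/b_1$ is multiplied by
\[
\frac{1-\lambda(k-1)}{1-\lambda k}\le\frac{(k-1)^2}{(k-1)^2-2}.
\]
Over all rounds with $k\ge5$, it thus grows by a factor smaller than $\prod_{j\ge4}j^2/(j^2-4)=10/3$. This completes the induction, and $a^*$ ends in one of the last four places.
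\end{proof}

\begin{remark}
The Proportional Sequential Eating rule~\cite{ALS} with uniform position weights also fails on this profile. While three or more candidates remain, $a^*$ is not the last candidate to be eaten and the two budgets stay equal. Hence, $a^*$ ends in one of the last two places.
\end{remark}

\section{The Merging Rule and the Optimal Quota}\label{sec:merging}

We now turn to our main result. The idea is to replace a group of voters by a single \emph{delegate} who inherits their budgets. We show that this is safe, and that a proportional outcome is easy to find once no smaller group can be merged. In Section~\ref{sec:lottery}, delegates will be lotteries, so we allow fractional ballots from the start. On a first reading, all points may be taken to be $0/1$-vectors.

\subsection{Delegates}

We identify a point $z\in[0,1]^I$ with the function on $I\times\{0,1\}$ given by $z(e,1)=z_e$ and $z(e,0)=1-z_e$. Sums and inequalities of points refer to these functions. For a real function $f$ on $I\times\{0,1\}$, let
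\[
\pp f=\sum_{e\in I}\sum_{\sigma\in\{0,1\}}c(e)\max(f(e,\sigma),0).
\]
This expression is monotone and subadditive, and $\rho(z,z')=\pp{z-z'}$.

An \emph{electorate} is a non-empty finite set $N$ of voters with ballots $v_i\in[0,1]^I$ and budgets $b_i\ge0$. For a group $T$, define
\[
v_T=\sum_{i\in T}v_i,\qquad h_T=\min(1,v_T),\qquad o_T(z)=\pp{z-v_T},\qquad d(T)=\pp{h_T}-c(I).
\]
For $0/1$-vectors, $o_T$ has its earlier meaning, and $d(T)$ is the cost of the issues contested within $T$. In general, if $|T|\ge2$ and $P=\sum_{i\in T}(v_i)_e$, then at most one of $P$ and $|T|-P$ is below $1$. Thus, issue $e$ contributes
\begin{equation}\label{eq:contribution}
c(e)\min(1,P,|T|-P)
\end{equation}
to $d(T)$.

\begin{definition}[Delegate]
A point $w$ is a \emph{delegate} of a group $S$ if $o_T(w)\le b(S\setminus T)$ for all groups $T\subseteq S$.
\end{definition}

\begin{lemma}\label{lem:sub}
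Let $w$ be a delegate of $S\subseteq N$. Let $N'$ arise from $N$ by replacing $S$ with one voter $s$ who has ballot $w$ and budget $b(S)$. Then $d(N')\le d(N)$, and every delegate of $N'$ is a delegate of $N$.
\end{lemma}
\begin{proof}
Since $o_S(w)=0$, we have $w\le v_S$. Hence $h_{N'}\le h_N$, which gives the first claim.

Let $z$ be a delegate of $N'$ and let $T\subseteq N$ be a group. If $T\cap S=\emptyset$, then $o_T(z)\le b(N'\setminus T)=b(N\setminus T)$. Otherwise, let $T'=(T\setminus S)\cup\{s\}$. Then $z-v_T=(z-v_{T'})+(w-v_{T\cap S})$, and so
\[
o_T(z)\le o_{T'}(z)+o_{T\cap S}(w)\le b(N\setminus(S\cup T))+b(S\setminus T)=b(N\setminus T).\qedhere
\]
\end{proof}

We call a point $z$ \emph{admissible} if $z\le v_N$, or equivalently $z\le h_N$. For $0/1$-vectors, this means that $z$ respects unanimity. Part~(b) of the next lemma extends the inequality in~\eqref{eq:basic}, and it relies on the issues being binary.

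\begin{lemma}\label{lem:adm}
Every admissible point $z$ satisfies
\begin{enumerate}
\item[(a)] $o_T(z)\le d(N)-d(T)$ for all groups $T$, and
\item[(b)] $\rho(z,v_i)+\rho(z,v_j)+d(\{i,j\})\le2d(N)$ for all distinct voters $i,j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), we have $z-v_T\le h_N-h_T$ and $h_N\ge h_T$. Thus $o_T(z)\le\pp{h_N-h_T}=d(N)-d(T)$.

We prove (b) for each issue $e$ separately and omit the factor $c(e)$. Let $p=(v_i)_e$, $p'=(v_j)_e$, and $P=\sum_{l\in N}(v_l)_e$. By exchanging the two answers, we may assume that $P\le|N|-P$. By~\eqref{eq:contribution}, the issue contributes $h=\min(1,P)$ to $d(N)$. Moreover, $p$, $p'$, and $z_e$ lie in $[0,h]$. The contribution to the left-hand side is $f(z_e)$, where
\[
f(t)=|t-p|+|t-p'|+\min(p+p',\,2-p-p').
\]
We have $f(0)=2\min(p+p',1)\le2h$ and $f(h)\le(2h-p-p')+(p+p')=2h$. Since $f$ is convex, $f(z_e)\le2h$.
\end{proof}

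We need just one assumption on the set from which delegates are chosen, and it concerns only pairs of points.

\begin{definition}[Route]
Let $Z\subseteq[0,1]^I$, $\gamma\ge0$, and $v,v'\in Z$. Put $D=\sum_ec(e)\min(v_e+v'_e,\,2-v_e-v'_e)$. A \emph{$\gamma$-route} from $v$ to $v'$ is a family of points $z^\tau\in Z$, indexed by a compact set $J$ with $\{0,D\}\subseteq J\subseteq[0,D]$, such that
\begin{enumerate}
\item[(R1)] every open interval contained in $[0,D]\setminus J$ has length at most $\gamma$,
\item[(R2)] $z^0=v$, $z^D=v'$, and $\rho(z^\sigma,z^\tau)\le|\sigma-\tau|$ for all $\sigma,\tau\in J$, and
\item[(R3)] $z^\tau\le v+v'$ for all $\tau\in J$.
\end{enumerate}
\end{definition}

By~\eqref{eq:contribution}, $D$ is the value of $d$ for two voters with ballots $v$ and $v'$. For $v,v'\in X$, it equals $\rho(v,v')$. Hence, a chain in $X$, indexed by the distance travelled, is a $\gamma(X)$-route.

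\begin{lemma}[Merging Lemma]\label{lem:merge}
Suppose that there is a $\gamma$-route from $v$ to $v'$ for all $v,v'\in Z$. Then every electorate $N$ with ballots in $Z$ and $b(N)\ge d(N)+\gamma$ has a delegate in $Z$.
\end{lemma}
\begin{proof}
Call a group $S$ \emph{dense} if $b(S)\ge d(S)+\gamma$. We write $N=\{1,\dots,n\}$ and use induction on $n$. For $n=1$, the ballot $v_1$ is a delegate.

\medskip\noindent\emph{Case 1: $n=2$.}
Take a route from $v_1$ to $v_2$, so that $D=d(N)$. Let $\tau$ be the largest element of $J$ with $\tau\le b_2$, and let $z=z^\tau$. Then $o_N(z)=0$ by (R3), and $o_{\{1\}}(z)=\rho(z,v_1)\le b_2$ by (R2). If $\tau=D$, then $o_{\{2\}}(z)=0$. Otherwise $b_2<D$, and (R1) gives $\tau\ge b_2-\gamma$. Hence $o_{\{2\}}(z)\le D-\tau\le d(N)+\gamma-b_2\le b_1$.

\medskip\noindent\emph{Case 2: $n\ge3$, and some group $S$ with $2\le|S|<n$ is dense.}
By induction, $S$ has a delegate in $Z$. The electorate $N'$ of Lemma~\ref{lem:sub} is dense and has fewer than $n$ voters, so it has a delegate in $Z$. This is also a delegate of $N$.

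\medskip\noindent\emph{Case 3: $n\ge3$, and no such group is dense.}
Let $B=b(N)$. Every admissible $z$ has $o_N(z)=0$. For $2\le|T|<n$, Lemma~\ref{lem:adm}(a) gives
\[
o_T(z)\le d(N)-d(T)<(B-\gamma)-(b(T)-\gamma)=b(N\setminus T).
\]
It thus suffices to find an admissible $z\in Z$ with
\begin{equation}\label{eq:single}
\rho(z,v_j)\le B-b_j\qquad\text{for all }j\in N.
\end{equation}
If $z=v_1$ satisfies~\eqref{eq:single}, we are done. Otherwise, some voter $i\ne1$ has $\rho(v_1,v_i)>B-b_i$. Take a route from $v_1$ to $v_i$. Its points are admissible by (R3). Let $\tau$ be the smallest element of $J$ with $\rho(z^\tau,v_i)\le B-b_i$, and let $z=z^\tau$. This element exists because the condition is closed and holds at $D$, and it is positive.

Let $\sigma=\sup(J\cap[0,\tau))\in J$. Then $\tau-\sigma\le\gamma$ by (R1), and $\rho(z^\sigma,v_i)\ge B-b_i$ by the choice of $\tau$ and continuity. By (R2),
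\[
\rho(z,v_i)\ge B-b_i-\gamma.
\]
Suppose that some $j\ne i$ violates~\eqref{eq:single}. Then Lemma~\ref{lem:adm}(b) yields
\[
d(\{i,j\})\le2(B-\gamma)-(B-b_i-\gamma)-(B-b_j)=b_i+b_j-\gamma.
\]
So $\{i,j\}$ is dense, contrary to the assumption of this case. Hence, $z$ satisfies~\eqref{eq:single}.
\end{proof}

\subsection{The Rule}

The \emph{Merging rule} with parameter $g\ge\gamma(X)$ gives voter $i$ the budget $b_i=\alpha_i(K+g)$. While at least two voters remain, it performs the following steps, with ties broken arbitrarily.
\begin{enumerate}
\item Choose an inclusion-minimal set $S$ among the groups with $|S|\ge2$ and $b(S)\ge d(S)+g$.
\item Compute a delegate of $S$ by walking along at most one chain, as in Case~1 if $|S|=2$ and as in Case~3 otherwise (with $\gamma=g$).
\item Replace $S$ by one voter who has this ballot and the budget $b(S)$.
\end{enumerate}
The rule returns the ballot of the last voter.

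\begin{example}[The Merging rule]
Let the rankings $\mathsf{abcd}$, $\mathsf{bcda}$, and $\mathsf{dcba}$ have weights $\frac27$, $\frac27$, and $\frac37$, and let $g=1$. Then $K=6$, and the budgets are $2$, $2$, and $3$. The first two voters contest three pairs and own a budget of $4$, so they can be merged. Two steps along the chain $\mathsf{abcd},\mathsf{bacd},\mathsf{bcad},\mathsf{bcda}$ lead to their delegate $\mathsf{bcad}$. In the second round, three steps along $\mathsf{bcad},\mathsf{cbad},\mathsf{cbda},\mathsf{cdba},\mathsf{dcba}$ lead to the output $\mathsf{cdba}$.
\end{example}

\begin{theorem}\label{thm:main}
For every domain $X\subseteq\{0,1\}^I$, all positive costs, and every $g\ge0$, the following are equivalent.
\begin{enumerate}
\item[(1)] $g\ge\gamma(X)$.
\item[(2)] Every profile with ballots in $X$ has a $g$-proportional outcome.
\item[(3)] Every such profile with two voters of equal weight has a $g$-proportional outcome.
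\end{enumerate}
If $g\ge\gamma(X)$, the Merging rule returns a $g$-proportional outcome. For rational inputs, it runs in polynomial time given a step oracle.
\end{theorem}
\begin{proof}
Assume (1). Then chains are $g$-routes, and the budgets $b_i=\alpha_i(K+g)$ sum to $d(N)+g$. By Lemma~\ref{lem:merge}, $N$ has a delegate $x\in X$. This means that $o_T(x)\le(1-\alpha(T))(K+g)$ for all groups $T$, which is (2).

Clearly, (2) implies (3). Assume (3), and let the two ballots be neighbors at distance $\gamma(X)$. Then $K=\gamma(X)$, and only the two ballots respect unanimity. Each of them overrules one voter at cost $\gamma(X)$. Hence $\gamma(X)\le\frac12(\gamma(X)+g)$, which is (1).

We turn to the rule. By Lemma~\ref{lem:sub}, the current electorate always stays dense, so Step~1 is possible. Moreover, its delegates are delegates of the original electorate. The last ballot is a delegate of its own voter, so it is $g$-proportional.

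There are fewer than $|N|$ rounds, each with at most $|I|$ oracle calls. For Step~1, note that $T\mapsto\pp{h_T}-b(T)$, with $h_\emptyset=0$, is submodular: each term of $\pp{h_T}$ is a concave function of a non-negative additive set function. We can thus minimize it in polynomial time over the subsets of a given set that contain a given pair~\cite{GLS}. By trying all pairs, we find a dense subset of size at least two in a given set, if there is one. Now start with $S$ equal to the whole electorate. As long as some $S\setminus\{i\}$ with $i\in S$ has such a subset, replace $S$ by that subset. This ends with a minimal set.
\end{proof}

\begin{corollary}\label{cor:char}
For a binary domain $X$ with unit costs and ballots in $X$, the following are equivalent.
\begin{enumerate}
\item[(1)] $X$ is well-graded.
\item[(2)] Every profile has an outcome that satisfies Droop-cPJR.
\item[(3)] Every profile has an outcome that satisfies cPJR.
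\item[(4)] Every profile with two voters of equal weight has an outcome that satisfies cPJR.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} with $g=1$ shows that (1) implies (2). By Proposition~\ref{prop:implications}, (2) implies (3), which contains (4). If (1) fails, let the two ballots be neighbors that differ in $K\ge2$ issues. Each voter is owed at least one contested issue, but an outcome that respects unanimity gives one of them none.
\end{proof}

\begin{remark}
The same domains arise from sPJR itself, which counts all issues and does not require unanimity. Namely, $X$ is well-graded if and only if sPJR is always satisfiable in every domain obtained from $X$ by fixing the answers to some issues and deleting these issues. Indeed, such domains inherit well-gradedness, and cPJR implies sPJR since $|I|-K+\lfloor\alpha K\rfloor\ge\lfloor\alpha|I|\rfloor$. For the converse, fix all issues on which two neighbors agree.
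\end{remark}

\begin{remark}\label{rem:ternary}
With three answers per issue, two voters are no longer the worst case. Consider
\[
X=\{000,111,222\}\cup\{010,011,211,221,220,020\}\subseteq\{0,1,2\}^3.
\]
The last six words form a hexagon on which the path distance equals the Hamming distance. Each constant word is adjacent to two consecutive words of this hexagon. One checks that any two words can be joined by changing the coordinates in which they differ one at a time. Two voters can therefore split their contested issues in any proportion. However, no word contains all three symbols. Among three equal voters with ballots $000$, $111$, and $222$, one thus always agrees with the outcome on no issue.
\end{remark}

\section{The Randomized Merging Rule and Exact Proportionality}\label{sec:lottery}

In a well-graded domain, the loss in Theorem~\ref{thm:main} can be removed by randomizing over a single issue. The \emph{Randomized Merging rule} runs the Merging rule with $g=0$, but its walks are continuous and may stop between two neighbors. The proof below specifies these walks.

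\begin{theorem}\label{thm:lottery}
Let $X$ be well-graded, with arbitrary positive costs. For every profile, there are neighbors $x,y\in X$ and $t\in[0,\frac12]$ such that
\[
(1-t)\,o_T(x)+t\,o_T(y)\le(1-\alpha(T))K\qquad\text{for all groups }T.
\]
The outcome $x$ respects unanimity and satisfies $u_T(x)\ge\alpha(T)K-\gamma(X)/2$ for all groups $T$. No smaller loss can be guaranteed in $X$ by outcomes that respect unanimity. For rational inputs, $x$, $y$, and $t$ can be computed in polynomial time given a step oracle.
\end{theorem}
\begin{proof}
Let $Z$ be the union of the segments that join neighbors in $X$. A point of $Z$ has at most one fractional coordinate, and rounding it in either direction gives an outcome. We construct a $0$-route between any $v,v'\in Z$.

On each issue $e$ where $v$ or $v'$ is fractional, round the fractional values to $0$ if $v_e+v'_e\le1$, and to $1$ otherwise. This gives outcomes $\bar v$ and $\bar v'$ that agree on every such issue. Move from $v$ to $\bar v$, then along the segments of a chain to $\bar v'$, and then to $v'$, at unit speed with respect to $\rho$. This path lies in $Z$.

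Consider an issue $e$. If $v_e$ and $v'_e$ are both integral, the coordinate moves by $|v_e-v'_e|$, and it is constant if they are equal. If we rounded to $0$, it moves by $v_e+v'_e\le1$ in total, and every point $z$ of the path satisfies
\[
z_e\le\max(v_e,v'_e)\le v_e+v'_e\qquad\text{and}\qquad1-z_e\le1\le(1-v_e)+(1-v'_e).
\]
Rounding to $1$ is symmetric. In all cases, (R3) holds and the coordinate moves by $\min(v_e+v'_e,2-v_e-v'_e)$. So the path has length $D$ and is a $0$-route with $J=[0,D]$.

Lemma~\ref{lem:merge} with $\gamma=0$ and $b_i=\alpha_iK$ now gives a delegate $z\in Z$. Write $z=(1-t)x+ty$ with neighbors $x,y$ and $t\le\frac12$. Since the original ballots are integral, $o_T$ is affine on $[0,1]^I$. This proves the first claim, and the case $T=N$ shows that $x$ respects unanimity. Moreover,
\[
o_T(x)\le o_T(z)+\rho(x,z)\le(1-\alpha(T))K+\gamma(X)/2.
\]
The two-voter profile in the proof of Theorem~\ref{thm:main} shows that this loss is unavoidable.

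The algorithm is the same as in Theorem~\ref{thm:main}, so we only have to bound the size of the numbers. Let $Q$ be a common denominator of the costs and budgets. Suppose that all current ballots satisfy $c(e)(v_i)_e\in\frac1Q\mathbb Z$. Along a route, the distance to its endpoint is piecewise linear with slopes $\pm1$, and its breakpoints and the values there lie in $\frac1Q\mathbb Z$. So the stopping times in Cases~1 and~3 lie in $\frac1Q\mathbb Z$, and the new ballot has the same property.
\end{proof}

\begin{corollary}
There is a polynomial-time rule for rankings that satisfies cPJR, and hence pair-priceability and sPJR, and that selects a Squared Kemeny ranking on every profile with two rankings.
\end{corollary}
\begin{proof}
Return the outcome $x$ of Theorem~\ref{thm:lottery}. It satisfies cPJR because $u_T(x)$ is an integer and is at least $\alpha(T)K-\frac12$. For two rankings, $u_1(x)+u_2(x)=K$, so each $u_i(x)$ is a nearest integer to $\alpha_iK$. By~\cite[Theorem~3.1]{LPW}, the rankings between the two ballots with this property are exactly the Squared Kemeny rankings.
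\end{proof}

\section{Clustered Merging Rules and the Core}\label{sec:core}

So far, different members of a group may account for different parts of its quota. We now give guarantees to individual members. Following~\cite{FMS}, we say that $x$ \emph{approximates the core within a factor of $\beta$ and an additive $\eta$} if there are no group $T$ and outcome $y$ with $\alpha(T)u_i(y)>\beta u_i(x)+\eta$ for all $i\in T$. Since $u_i(y)\le K$, it suffices that each group $T$ has a member with $\beta u_i(x)+\eta\ge\alpha(T)K$.

\begin{theorem}\label{thm:core}
Let $X$ be any domain with positive costs, and let $g\ge\gamma(X)$. Every profile has an outcome $x$ that respects unanimity and satisfies
\[
\max_{i\in T}u_i(x)\ge\tfrac13\,q_g(T)\qquad\text{for all groups }T.
\]
In particular, $x$ approximates the core within a factor of $3$ and an additive $g$. For rational inputs, it can be computed in polynomial time given a step oracle.
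\end{theorem}
\begin{proof}
Call a group $S$ a \emph{cluster with center $j\in S$} if $\rho(v_i,v_j)\le\frac23q_g(S)$ for all $i\in S\setminus\{j\}$. Every singleton is a cluster. Partition $N$ by repeatedly removing a cluster of maximum weight among the remaining voters. To find one, it suffices to test the balls around the remaining ballots.

Give the center of each removed cluster $S$ the budget $\alpha(S)(K+g)$. The centers contest issues of cost at most $K$, so merging yields a delegate $x\in X$ of the centers. It respects unanimity. The center $j$ of $S$ has $\rho(x,v_j)\le(1-\alpha(S))(K+g)$, that is, $u_j(x)\ge q_g(S)$.

Suppose that $u_i(x)<q_g(T)/3$ for all members of a group $T$. Then $q_g(T)>0$, and $T$ is a cluster by~\eqref{eq:basic}. Let $S$ be the first removed cluster that meets $T$, and let $j$ be its center. Since $T$ was still available, $q_g(S)\ge q_g(T)$. For $i\in S\cap T$, we obtain the contradiction
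\[
u_i(x)\ge u_j(x)-\rho(v_i,v_j)\ge\tfrac13q_g(S)\ge\tfrac13q_g(T).\qedhere
\]
\end{proof}

This argument does not preserve $g$-proportionality, because the center of a cluster need not be a delegate of it. For rankings, we can repair this: the Borda ranking of a group with a sufficiently small diameter is a delegate. Here, the \emph{diameter} of a group is the largest distance between two of its ballots.

\begin{lemma}\label{lem:borda}
In the ranking domain with unit costs, let $S$ be a group with positive budgets and diameter at most $b(S)/8$. Let $w$ sort the candidates by their budget-weighted average position in the ballots of $S$. Then $w$ is a delegate of $S$, and $\rho(v_i,w)\le b(S)/2$ for all $i\in S$.
\end{lemma}
\begin{proof}
For a group $T\subseteq S$, let $\mu_T(a)$ be the budget-weighted average position of candidate $a$ in the ballots of $T$, where the top position is $1$. Fix $T$ and put $s=\mu_S-\mu_T$. An adjacent swap changes a position vector by $2$ in the $\ell_1$-norm. So the position vectors of any two members of $S$ differ by at most $b(S)/4$. If $T=S$, then $s=0$, and otherwise $s=\frac{b(S\setminus T)}{b(S)}(\mu_{S\setminus T}-\mu_T)$. Hence
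\[
\lVert s\rVert_1\le b(S\setminus T)/4.
\]

Consider a pair on which $T$ is overruled: all members of $T$ rank $a$ above $a'$, but $w$ does not. Then $\mu_S(a')\le\mu_S(a)$, so
\[
0<\mu_T(a')-\mu_T(a)\le s(a)-s(a')\le2\max(s(a),-s(a')).
\]
Charge the pair to $a$ if $s(a)\ge-s(a')$, and to $a'$ otherwise. A candidate with $s>0$ is charged only as the upper member of a pair, one with $s<0$ only as the lower member, and one with $s=0$ never.

Suppose that candidate $a$ is charged $k\ge1$ times. In every ballot of $T$, its $k$ partners lie on one fixed side of $a$, so their average distance from $a$ is at least $(k+1)/2$. In $\mu_T$, each partner is within $2|s(a)|$ of $a$. Hence $k\le4|s(a)|$. Summing over all candidates gives $o_T(w)\le4\lVert s\rVert_1\le b(S\setminus T)$.

If $T=\{i\}$, the farthest partner is at distance at least $k$, so even $k\le2|s(a)|$. Thus $\rho(v_i,w)\le2\lVert s\rVert_1\le b(S)/2$.
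\end{proof}

\begin{theorem}\label{thm:both}
In the ranking domain with unit costs, there is a polynomial-time rule whose outcome $x$ satisfies Droop-cPJR and
\[
\max_{i\in T}u_i(x)\ge\frac{\alpha(T)(K+1)}{20}-1\qquad\text{for all groups }T.
\]
In particular, $x$ approximates the core within a factor of $20$ and an additive $20$.
\end{theorem}
\begin{proof}
Let $b_i=\alpha_i(K+1)$. We maintain a partition of $N$ in which each part $S$ has diameter at most $b(S)/8$, starting with singletons.

Given the partition, replace each part $S$ by its Borda ranking $w_S$ with budget $b(S)$. By Lemmas~\ref{lem:borda} and~\ref{lem:sub}, the new electorate is dense for $\gamma=1$, so merging yields a delegate $x$ of it. By Lemma~\ref{lem:sub}, $x$ is also a delegate of $N$, so it satisfies Droop-cPJR. Moreover, $\rho(x,w_S)\le K+1-b(S)$. For every $i\in S$, this gives
\begin{equation}\label{eq:part}
u_i(x)\ge K-\rho(x,w_S)-\rho(w_S,v_i)\ge b(S)/2-1.
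\end{equation}

Next, test whether some group $T$ has $u_i(x)<b(T)/20-1$ for all $i\in T$. It suffices to check the sets of the form $\{i:u_i(x)\le r\}$. If there is no such group, return $x$.

Otherwise, by~\eqref{eq:part}, every part $S$ that meets $T$ has $b(S)<b(T)/10$. So there are at least two such parts, and each has diameter less than $b(T)/80$. By~\eqref{eq:basic}, $T$ has diameter less than $b(T)/10$. The union $S'$ of these parts therefore has diameter at most
\[
\frac{b(T)}{80}+\frac{b(T)}{10}+\frac{b(T)}{80}=\frac{b(T)}8\le\frac{b(S')}8.
\]
We replace these parts by $S'$ and repeat. Since the number of parts decreases, there are at most $|N|$ iterations.
\end{proof}

\section{Conclusion}

For binary issues and feasible ballots, the best proportionality quota of a domain is determined by its gap, and hence by profiles with two voters. Rankings can be aggregated proportionally because one can pass between any two of them one disputed comparison at a time. The same property is necessary and sufficient in every other binary domain.

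Three questions remain open. First, we obtain Droop-cPJR and a constant-factor approximation of the core from a single outcome only for rankings. We do not know whether this is possible in all well-graded domains, and we do not claim that the factors $3$ and $20$ are optimal. Second, the Merging rule leaves much freedom in the choice of groups and chains. It would be useful to know whether cPJR can be combined with Pareto efficiency with respect to the distances. Third, Remark~\ref{rem:ternary} shows that two voters do not suffice for issues with more than two answers. It is natural to ask whether some number of voters that depends only on the number of answers is always the worst case.

\end{document}
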